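# An Exponential Lower Bound for Reproducing Quantum Game Equilibria by Public Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $q$-qubit Eisert–Wilkens–Lewenstein protocol, two players play a $2^q\times2^q$ game by applying unitary operators to $q$ entangled qubits each. I prove that, for a small absolute constant $\varepsilon$, a classical protocol needs $2^{\Theta(q)}$ bits to have the same approximate Nash equilibrium payoffs, within $\varepsilon$, in every game with payoffs in $[0,1]$. The classical protocol must be independent of the payoffs and its messages must be public. It may use unlimited shared randomness and any number of rounds. If private messages are allowed, it still needs doubly exponentially many pure strategies.

## Introduction.

The protocol of Eisert, Wilkens and Lewenstein [EWL] turns a game $\mathbf G$ into a game $\mathbf G^Q$ in which the players address the referee through entangled particles. Landsburg [L1] classified the mixed equilibria of $\mathbf G^Q$ for generic two-by-two games, and remarked in [L2] that equilibria arising from quantum communication seem to lack any natural classical interpretation.

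The standing objection, due to van Enk and Pike [EP] (see also [G]), is that $\mathbf G^Q$ is just a classical game with more rows and columns. Players could write down their operators and let the referee do the arithmetic. Van Enk and Pike noted that this is inefficient, and suggested that where classical and quantum methods reach the same solutions, one should compare the communication they need. The efficiency question is whether some cleverer classical protocol has the same equilibria at a comparable cost.

I show that no public one does. Give each player $q$ qubits. Say that a classical protocol, chosen without knowledge of the payoffs, *reproduces* the EWL protocol if the two have the same approximate equilibrium payoffs, up to a small absolute constant, in every game with payoffs in $[0,1]$. (Section 1 has the exact definitions.) Then for large $q$:

1) Every reproducing protocol with public messages uses $\Omega(2^{q/18})$ bits, even with free shared randomness and any number of rounds. With one round it uses $\Omega(2^{q/4})$ bits. On the other hand, $O(4^q)$ bits suffice.

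2) Every finite reproducing protocol, public or not, has a payoff matrix with at least $2^{\Omega(2^{q/4})}$ entries.

The closest earlier comparison for static quantum games that I know is by Lee and Johnson [LJ], who counted dimensions of strategy sets and found a saving of a factor of two. Rubinstein and Zhou [RZ] found an exponential saving in expected communication for single-buyer auctions. It relies on exponentially large penalties, which they show to be necessary in their setting. Here the payoffs are bounded and the quantum protocol is the standard one.

Lower bounds for simulating quantum communication, such as [R] and [GSV], do not settle the question. They concern the reproduction of statistics on arbitrary privately held inputs. In an equilibrium each player knows the other's mixed strategy, only payoffs need to match, and classical messages need not correspond to quantum strategies at all.

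The proof builds games in which every nearly efficient approximate equilibrium involves a quadratic phase. Whether such an equilibrium survives depends on a faint correlation in the payoffs, and cheap classical protocols cannot respond to that correlation.

Several ideas are borrowed. The correlation is modeled on Aaronson's forrelation [A] and its analysis by Raz and Tal [RT]. The classical half combines sampling [LMM], promised continuation values [APS] and smoothed Gaussian comparison [C]. Policing an equilibrium by added deviations is as in [HK]. The rigidity theorem is in the spirit of dimension-independent self-testing [NV]; self-testing was applied to equilibria with quantum advice in [AMP].

Section 1 describes the two kinds of protocol. Section 2 collects the analytic tools. Section 3 states and proves the main theorem (3.1). Section 4 discusses its hypotheses.

## 1. The EWL Model and Its Classical Rivals.

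Let $A=\mathbf F_2^q$ and $n=2^q$. A *game* $\mathbf G$ is a pair of payoff functions, with values in $[0,1]$, on the set $A\times A$ of *cells*. On $\mathbf C^A$ define
$$X^xe_a=e_{a+x},\qquad Z^ze_a=(-1)^{z\cdot a}e_a .$$
The operators $X^xZ^z$ form an orthonormal basis for the inner product $\langle M,M'\rangle=\operatorname{tr}(M^*M')/n$. Write $\|\cdot\|$ for the associated norm.

The referee prepares $n^{-1/2}\sum_a e_a\otimes e_a$ and gives each player one factor. Player One is asked to signal row $x$ by applying $X^x$, and Player Two to signal column $z$ by applying $Z^z$. The referee measures in the basis of states that can arise this way. If the players actually apply the unitaries $U$ and $V^T$, he finds the cell $(x,z)$ with probability
$$|\langle X^xZ^z,UV\rangle|^2.\tag{1.0.1}$$

**Definitions and Remarks 1.1.** The *quantum game* $\mathbf G^Q$ has the unitary group as both strategy sets, with expected payoffs computed from (1.0.1). For $q=1$ it is the game of [L1], up to relabeling. See [B] for other extensions to many strategies.

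A mixed strategy affects payoffs only through the mean of $U\otimes\overline U$. By Carathéodory's theorem we may take all mixed strategies to be finitely supported.

If $\|M\|,\|M'\|\le1$, then by Cauchy–Schwarz
$$\sum_{x,z}\Big||\langle X^xZ^z,M\rangle|^2-|\langle X^xZ^z,M'\rangle|^2\Big|\le2\|M-M'\|.\tag{1.1.1}$$

I identify functions on $A$ with diagonal operators, so that $\|f\|^2=\mathbf E|f|^2$. If $UV$ is a function $f$, then only the cells $(0,z)$ occur, and their probabilities are the squared Fourier coefficients $|\hat f(z)|^2$.

**Definition 1.2.** A *public protocol* begins with a random seed, drawn from any finite probability space and shown to everyone at no cost. The seed determines a finite rooted tree. At each internal node one of two things happens:

a) The players simultaneously choose messages from finite sets $\mathcal M,\mathcal M'$, and both messages are announced. This costs $\log_2(|\mathcal M||\mathcal M'|)\ge1$ bits.

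b) The referee announces a random bit, with a bias depending on the node. This costs one bit.

At a leaf the referee draws a cell from a distribution attached to that leaf. None of these rules depends on the payoffs.

The *cost* of the protocol is the largest total cost of a path. It has *one round* if each tree has a single internal node, of type a). A protocol $\Pi$ and a game $\mathbf G$ determine a finite game $\mathbf G^\Pi$.

**Definition 1.3.** A *$\delta$-equilibrium* is a pair of mixed strategies from which neither player can gain more than $\delta$ by deviating. The protocol $\Pi$ *$\varepsilon$-reproduces* the EWL protocol if the following holds for every $\mathbf G$ and every $\delta\ge0$. For each $\delta$-equilibrium of either of the games $\mathbf G^Q$, $\mathbf G^\Pi$, the other has a $(\delta+\varepsilon)$-equilibrium giving each player the same payoff to within $\varepsilon$.

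**Proposition 1.4.** *For $0<\varepsilon\le1/2$, some one-round protocol of cost $O(4^q\log(1/\varepsilon))$ $\varepsilon$-reproduces the EWL protocol.*

**Proof.** By comparison of volumes, the unitary group has an $\varepsilon/8$-net with at most $(24/\varepsilon)^{2n^2}$ points. Let each player name a point of the net, and let the referee apply (1.0.1). By (1.1.1), rounding one player's strategy to the net changes every payoff by at most $\varepsilon/4$. Rounding equilibria gives one direction, and rounding deviations gives the other. ∎

## 2. Preliminary Results.

Let $F$ be the field with $2^l$ elements, $l\ge3$, and let $\omega$ generate $F^*$. Put $N=|F|^2$ and $\psi(t)=(-1)^{\operatorname{Tr}t}$. For functions on $F^2$, write $\hat f(z)=\mathbf E_yf(y)\psi(z\cdot y)$. A function is *unimodular* if all its values have modulus one.

**Definitions and Remarks 2.1.** Let $B$ be a symmetric $2\times2$ matrix over $F$. A *chirp of slope $B$* is a unimodular function $h$ on $F^2$ with
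$$h(y+y')=h(y)h(y')\psi(y\cdot By').$$
Then $h(0)=1$ and $h(y)^2=\psi(y\cdot By)$. Two chirps of the same slope differ by a character. If $B$ is invertible, expanding $|\hat h(z)|^2$ shows that it equals $1/N$ for every $z$.

Chirps of every slope exist. If $(b_{rs})$ is the binary matrix of $\operatorname{Tr}(y\cdot By')$ in coordinates $y_r\in\{0,1\}$, take $\prod_ri^{b_{rr}y_r}\prod_{r<s}(-1)^{b_{rs}y_ry_s}$. Fix a chirp $g$ of slope $1$, where scalars stand for scalar matrices.

Put $t_0=0$, $t_1=\omega$, $t_2=\omega^2$, and
$$P_{0j}=\frac1{1+t_j^2}\begin{pmatrix}1&t_j\\t_j&t_j^2\end{pmatrix},\qquad P_{1j}=1-P_{0j}.$$
These are symmetric projections onto the orthogonal lines through $(1,t_j)$ and $(t_j,1)$. For uniform $y$, the vectors $P_{0j}y$ and $P_{1j}y$ are independent. Every chirp $H$ of scalar slope satisfies
$$H(y)=H(P_{0j}y)\,H(P_{1j}y).\tag{2.1.1}$$

The function $h_j(y)=g(P_{0j}y)\overline{g(P_{00}y)}$ is a chirp of slope $B_j=P_{0j}+P_{00}$. Thus $h_0=1$, while for $j=1,2$
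$$B_j^{-1}=\begin{pmatrix}1&1/t_j\\1/t_j&1\end{pmatrix}.$$

The next theorem is a stable converse to (2.1.1), analogous to the Darmois–Skitovich characterization of Gaussians. It uses the following case of [ET, Theorem 1.1]. Suppose $f$ is a function on a finite abelian group with $|f|\le1$ and Gowers norm $\|f\|_{U^3}\ge1-\gamma$. Then $\mathbf E|f-e^{2\pi iP}|=o(1)$ for some $\mathbf R/\mathbf Z$-valued $P$ whose third differences vanish. Here $o(1)\to0$ as $\gamma\to0$, uniformly in the group.

**Theorem 2.2.** *Let $R$ be unimodular on $F^2$. Suppose that for both $j=0$ and $j=1$, $R$ is within $\gamma$ in norm of a product of a unimodular function of $P_{0j}y$ and a unimodular function of $P_{1j}y$. Then $R$ is within $o(1)$ of a unimodular constant times a chirp of scalar slope, where $o(1)\to0$ as $\gamma\to0$, uniformly in $l$.*

**Proof.** The four factors have the form $f_i(\ell_i(y))$ for pairwise nonproportional linear forms $\ell_i:F^2\to F$. After conjugating two of them, $|\mathbf E\prod_if_i(\ell_i(y))|\ge1-o(1)$.

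For $i=2,3,4$ choose $v_i\in\ker\ell_i$ with $\ell_1(v_i)=1$. Replace $y$ by $y+\sum s_iv_i$, with independent uniform $s_i\in F$. The $i$th factor does not depend on $s_i$, so three applications of Cauchy–Schwarz bound the average by $\|f_1\|_{U^3}$. The same holds for each $f_i$.

By [ET], $R$ is therefore close to constant multiples of two unimodular functions $R_0,R_1$ satisfying
$$R_j(y+y')=R_j(y)R_j(y')(-1)^{b_j(y,y')}.$$
Here $b_j$ is symmetric and $\mathbf F_2$-bilinear, and it vanishes on $\operatorname{Im}P_{0j}\times\operatorname{Im}P_{1j}$.

A nonconstant function of this kind has mean of modulus at most $2^{-1/2}$. Indeed, the squared modulus of its mean is at most the density of the radical of its form, and a nontrivial character has mean zero. Applying this to $R_0\overline{R_1}$ gives $R_0=R_1$ once $\gamma$ is small.

By the case $j=0$, the common form is $b'(y_1,y_1')+b''(y_2,y_2')$. The case $j=1$ gives $b''(u,v)=b'(u/\omega,\omega v)$. Since $b''$ is symmetric,
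$$b'(u,\omega^2v)=b'(\omega^2u,v).$$
The powers of $\omega^2$ exhaust $F^*$. Hence $b'(u,v)=b'(uv,1)=\operatorname{Tr}(cuv)$ for some $c\in F$, and $b''=b'$. So $R_0$ is a chirp of slope $c$. ∎

**Definition 2.3.** A *table* is a function $T:F^2\to[-1,1]$. For $\kappa\in F^*$ put $h_j^\kappa(y)=h_j(\kappa y)$. Define a Hermitian operator $S_\kappa$, of operator norm at most 2, by
$$\langle f,S_\kappa f\rangle=\sum_zT(B_1^{-1}z)\,|\widehat{fh_1^\kappa}(z)|^2-\sum_zT(B_2^{-1}z)\,|\widehat{fh_2^\kappa}(z)|^2 ,$$
and put
$$Q_\kappa(f)=|\mathbf Ef|^2+\tfrac14\langle f,S_\kappa f\rangle .$$
The table is *quiet* if $Q_1(f)\le(1+10^{-6})\|f\|^2$ for all $f$. It is *noisy* if for every $\kappa\in F^*$ some unimodular $f$ has $Q_\kappa(f)\ge1+10^{-4}$.

**Theorem 2.4.** *There are centered Gaussian vectors $W,W'$, indexed by $F^2$ and with all variances 1, such that:*

*a) The entries of $W'$ are independent, and distinct entries of $W$ have covariance at most $2/\sqrt N$ in absolute value.*

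*b) With probability tending to 1 as $l\to\infty$, the table $\sin(W/10)$ is quiet and the table $\sin(W'/10)$ is noisy.*

**Proof.** For $j=1,2$, let $\tilde h_j(r)=h_j(B_j^{-1}r)$, a chirp of slope $B_j^{-1}$. The Fourier multiplier $z\mapsto\psi(r\cdot B_j^{-1}z)$ is translation by $B_j^{-1}r$. Expanding $T$ in characters therefore gives
$$(S_\kappa1)(y)=\sum_r\hat T(r)\,\psi(\kappa^2r\cdot y)\,\big(\tilde h_1(\kappa r)-\tilde h_2(\kappa r)\big).\tag{2.4.1}$$
In particular $\langle1,S_\kappa1\rangle=0$, and $S_\kappa1$ is linear in $T$, with norm at most $2\|T\|$.

Both $\tilde h_1^2$ and $\tilde h_2^2$ equal $\psi(r_1+r_2)$. So $\tilde h_1/\tilde h_2$ is a chirp with values $\pm1$. Its slope $B_1^{-1}+B_2^{-1}$ is invertible, so all its Fourier coefficients are $\pm N^{-1/2}$.

*Quiet tables.* Let $C=\{r:\tilde h_1(r)=\tilde h_2(r)\}$. Then $|C|=(N\pm\sqrt N)/2$, and $\sum_{r\in C}\psi(r\cdot u)=\pm\sqrt N/2$ for $u\ne0$. Put
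$$W(u)=|C|^{-1/2}\sum_{r\in C}\zeta_r\psi(r\cdot u),$$
with independent standard normal $\zeta_r$. This gives a).

Let $T=\sin(W/10)$. Since $|\sin x-x|\le|x|^3/6$, the mean of $\|T-W/10\|$ is at most $\sqrt{15/36}\cdot10^{-3}$. This norm is an $O(N^{-1/2})$-Lipschitz function of the $\zeta_r$. By Gaussian concentration it is at most $10^{-3}$ with probability tending to 1. For $\kappa=1$, the expression (2.4.1) vanishes when $T$ is replaced by $W$. Hence $\|S_11\|\le1/500$.

If $\|f\|=1$ and $s=\|f-\mathbf Ef\|$, it follows that
$$Q_1(f)\le1-s^2+\frac s{1000}+\frac{s^2}2\le1+10^{-6}.$$

*Noisy tables.* Let $T=\sin(W'/10)$. The imaginary part of $\tilde h_1-\tilde h_2$ is $\pm2$ where $\psi(r_1+r_2)=-1$ and $r\notin C$, and is zero elsewhere. That set has density $1/4+O(N^{-1/2})$. By (2.4.1) and Parseval, for fixed $\kappa$ and $y$,
$$Y=\operatorname{Im}(S_\kappa1)(y)=\sum_ua_uT(u),\qquad\sum_ua_u^2=1+O(N^{-1/2}).$$

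The $T(u)$ are independent and symmetric, with $|T(u)|\le|W'(u)|/10$ and variance $(1-e^{-1/50})/2>0.0099$. Thus $\mathbf EY^2\ge0.0099-o(1)$ and $\mathbf EY^4\le3\cdot10^{-4}+o(1)$. Hölder's inequality gives, for large $l$,
$$\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}>0.056 .$$
The average $\mathbf E_y|\operatorname{Im}S_\kappa1|$ is an $O(N^{-1/2})$-Lipschitz function of $W'$. By concentration and a union bound, with probability tending to 1 it is at least $1/20$ for every $\kappa$.

Now take $s=1/120$ and $f(y)=\sqrt{1-s^2}\pm is$, using the sign of $\operatorname{Im}(S_\kappa1)(y)$. This $f$ is unimodular, and
$$Q_\kappa(f)\ge1-s^2+\frac{s\sqrt{1-s^2}}{40}-\frac{s^2}2>1+10^{-4}.\qquad∎$$

**Definition 2.5.** A real function of tables is *$(h,e)$-smooth* if it is uniformly within $e$ of a $C^2$ function $\Phi$ that everywhere satisfies
$$\sum_u|\partial_u\Phi|\le1,\qquad\sum_{u,u'}|\partial_u\partial_{u'}\Phi|\le h .$$
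Negation, addition of constants and convex combinations preserve this property.

**Lemma 2.6.** *a) For every $\lambda>0$, the maximum or minimum of $m$ functions that are $(h,e)$-smooth is $(h+2\lambda,\ e+\lambda^{-1}\ln m)$-smooth.*

*b) If $\Delta$ is $(h,e)$-smooth, then*
$$\big|\mathbf E\Delta(\sin(W/10))-\mathbf E\Delta(\sin(W'/10))\big|\le2e+h/\sqrt N .$$

**Proof.** a) The function $\lambda^{-1}\ln\sum_i\exp(\lambda\Phi_i)$ is within $\lambda^{-1}\ln m$ of $\max_i\Phi_i$. Its gradient is a weighted average of the gradients of the $\Phi_i$. Its Hessian is the same average of their Hessians, plus $\lambda$ times the covariance matrix of their gradients. The absolute values of the entries of that covariance matrix sum to at most 2.

b) Put $\Psi(x)=\Phi(\sin(x/10))$. Differentiate $\mathbf E\Psi(\sqrt tW+\sqrt{1-t}\,W')$ in $t$, taking $W$ and $W'$ independent, and integrate by parts. The variances agree, so
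$$\mathbf E\Psi(W)-\mathbf E\Psi(W')=\frac12\int_0^1\sum_{u\ne u'}\operatorname{Cov}(W(u),W(u'))\;\mathbf E\,\partial_u\partial_{u'}\Psi\,dt .$$
For $u\ne u'$ we have $|\partial_u\partial_{u'}\Psi|\le|\partial_u\partial_{u'}\Phi|$. Now apply Theorem 2.4a). ∎

## 3. The Lower Bound.

**Theorem 3.1.** *There are absolute constants $\varepsilon,c>0$ such that, for all sufficiently large $q$, every public protocol that $\varepsilon$-reproduces the $q$-qubit EWL protocol has cost at least $c\,2^{q/18}$. If it has one round, its cost is at least $c\,2^{q/4}$.*

I attach a game $\mathbf G_T$ to each table $T$. Theorems 3.3 and 3.5 show that its quantum equilibria distinguish quiet tables from noisy ones. Theorem 3.6 and Lemma 2.6 show that the equilibria of a cheap classical protocol cannot.

**Definitions and Remarks 3.2.** Let $k\ge2$; it will eventually be an absolute constant. Take disjoint sets $I_0,I_1,J_0,J_1,J_2$ of size $k$. Put $I=I_0\cup I_1$ and $J=J_0\cup J_1\cup J_2$. For large $q$, identify
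$$A=F^2\times\mathbf F_2^I\times\mathbf F_2^J\times\Sigma,$$
where $\Sigma$ is $\mathbf F_2^3$ or $\mathbf F_2^4$ according to parity. Then $N\ge2^{q-5k-4}$.

Let $\xi_c$ ($c\in I$) and $\eta_d$ ($d\in J$) be the coordinate characters of the two middle factors. They are independent signs. Let $\chi_\sigma$ be the characters of $\Sigma$. The cells with $x=0$ correspond to the characters
$$\psi(z\cdot y)\,\prod_{c\in\alpha}\xi_c\,\prod_{d\in\beta}\eta_d\ \chi_\sigma ,$$
and I write them as $(z,\alpha,\beta,\sigma)$. Say that $\beta$ has *type $j$* if $\beta=\{d\}$ with $d\in J_j$.

The *agreement cells* are the cells $(z,\{c\},\{d\},0)$ with $c\in I_a$, $d\in J_j$ and $z\in\operatorname{Im}P_{aj}$. In these, each player gets $1/2$.

Choose distinct nonzero $\sigma_1,\dots,\sigma_5$. The cells $(z,\alpha,\beta,\sigma_i)$ make up *challenge $i$*. In them the challenger gets $1/2+(\tau-\theta)/4$ and the opponent gets 0. The challenger, the score $\tau$ and the threshold $\theta$ are as follows, with brackets denoting indicators.

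| $i$ | challenger | score $\tau$ | threshold $\theta$ |
|---|---|---|---|
| 1 | Two | $[\alpha=\emptyset]$ | $1/(2k)$ |
| 2 | One | $[\beta=\emptyset]$ | $1/(3k)$ |
| 3 | One | $[\text{type }0,\ z=0]+[\text{type }1,\ \operatorname{Tr}z_1=0]$ | $3/5$ |
| 4 | One | $[\text{type }0,\ z=0]+[\text{type }1,\ \operatorname{Tr}z_1=1]$ | $3/5$ |
| 5 | One | $[\text{type }0,\ z=0]+\frac14[\text{type }1]T(B_1^{-1}z)-\frac14[\text{type }2]T(B_2^{-1}z)$ | $(1+10^{-6})/3$ |

In all remaining cells both players get 0. This defines $\mathbf G_T$.

If the expected payoffs are $p_1,p_2$, call $s=(1-p_1-p_2)/2$ the *shortfall*. Outside the agreement cells the payoffs sum to at most $3/4$. Hence, under any protocol,
$$\operatorname{Prob}(\text{no agreement})\le8s,\qquad|p_i-\tfrac12|\le4s.\tag{3.2.1}$$
A pair of mixed strategies is *$\delta$-good* if it is a $\delta$-equilibrium with shortfall at most $\delta$.

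**Theorem 3.3.** *If $T$ is quiet, then $\mathbf G_T^Q$ has an exact equilibrium with payoffs $(1/2,1/2)$.*

**Proof.** Player One draws $c$ uniformly from $I$. He plays $\xi_c$ if $c\in I_0$ and $\xi_c\overline{g(y)}$ if $c\in I_1$. Player Two draws $d$ uniformly from $J$ and plays $\eta_dg(P_{0j}y)$, where $d\in J_j$. By (2.1.1), when $c\in I_a$ the product is $\xi_c\eta_d$ times a function of $P_{aj}y$. So agreement is certain.

Both strategies are diagonal, so only the diagonal part of a deviation reaches cells with $x=0$. That part is a sum of terms
$$f(y)\prod_{c\in\alpha}\xi_c\prod_{d\in\beta}\eta_d\,\chi_\sigma,$$
one for each $(\alpha,\beta,\sigma)$, with $\sum\|f\|^2\le1$. Against each pure strategy used by the opponent, different terms reach disjoint sets of cells. It therefore suffices to take one term, with $\|f\|=1$, in one of the deviator's own challenges, and to show that its mean score is at most the threshold.

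In challenges 1 and 2, at most one value of the opponent's index produces the empty set, so the bound holds.

In challenges 3, 4 and 5, suppose first that $\beta\ne\emptyset$. The symmetric difference of $\beta$ and $\{d\}$ is a singleton for at most two values of $d$. The mean score is thus at most $2/(3k)\le1/3$.

If $\beta=\emptyset$, write $f=f'\,\overline{g(P_{00}y)}$. Against type $j$, the vector $z$ has distribution $|\widehat{f'h_j}|^2$. In challenge 5 the mean score is $Q_1(f')/3$, which is at most the threshold because $T$ is quiet.

In challenges 3 and 4 the mean score is $(|\mathbf Ef'|^2+\|Lf'\|^2)/3$ for an orthogonal projection $L$. Since $|\hat h_1|$ is constant, $\|L1\|^2=1/2$. The sum of $L$ and the projection onto the constants has norm $1+\|L1\|<9/5$, as required. ∎

**Theorem 3.4.** *For every $\gamma>0$ there are $k$ and $\delta>0$ with the following property, for all $l\ge3$ and all $T$. If $(\mu,\nu)$ is $\delta$-good in $\mathbf G_T^Q$, then there are a unitary $U_0$, a chirp $H$ of scalar slope, and vectors $\zeta(V)\in\mathbf C^J$ of length at most 1, such that for $V\sim\nu$*
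$$\mathbf E\Big\|U_0V-\sum_j\sum_{d\in J_j}\zeta_d(V)\,\eta_d\,H(P_{0j}y)\Big\|^2\le\gamma,$$
$$\Big|\mathbf E\sum_{d\in J_j}|\zeta_d(V)|^2-\tfrac13\Big|\le\gamma\qquad(j=0,1,2).$$

**Proof.** Let $k\to\infty$, with $\delta=\delta(k)$ chosen in Step 1. Draw $U,U'\sim\mu$, $V,V'\sim\nu$ and uniform $y,y'\in F^2$, all independently.

The sign $\approx$ means that the mean square difference, over all variables not yet fixed, tends to 0 uniformly in $l,T,\mu,\nu$. Operators on $\mathbf C^A$ are measured by $\|\cdot\|$. Vectors and matrices indexed by $I$ and $J$ are measured by the Euclidean norm $|\cdot|$.

*Step 1: Reduction to flat matrices.* Project $UV$ onto the span of the characters belonging to agreement cells. The result is a function
$$M^0=\sum_{c,d}m^0_{cd}(y)\xi_c\eta_d,$$
where the $I_a\times J_j$ block of $m^0(y)$ depends only on $P_{aj}y$. By (3.2.1), $\mathbf E\|UV-M^0\|^2\le8\delta$. The columns of $UV$ are unit vectors, so also $\mathbf E\,\||M^0|-1\|^2\le8\delta$.

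Call an $I\times J$ matrix $m$ *flat* if $|\sum m_{cd}\xi_c\eta_d|=1$ for all choices of signs. Flat matrices have $|m|=1$. The function
$$m\mapsto\mathbf E_{\xi,\eta}\Big(\Big|\sum m_{cd}\xi_c\eta_d\Big|-1\Big)^2$$
is continuous, is at least $(|m|-1)^2$, and vanishes exactly on the flat matrices.

Let $m_{UV}(y)$ be a flat matrix nearest to $m^0(y)$, and let $M_{UV}$ be the corresponding unimodular function on $A$. For fixed $k$, compactness shows that $\mathbf E|m_{UV}-m^0|^2\to0$ as $\delta\to0$. Choose $\delta\le k^{-3}$ so small that
$$\mathbf E\|UV-M_{UV}\|^2\le k^{-6}.\tag{3.4.1}$$
Writing superscripts for blocks, we also have
$$m_{UV}^{aj}(y)\approx\text{a function of }U,\ V\text{ and }P_{aj}y.\tag{3.4.2}$$

*Step 2: The indices are unpredictable.* Let $r_{V,y}(c)$ be the mean, over $U$, of the squared length of row $c$ of $m_{UV}(y)$. This is a probability distribution on $I$. Let $c(V,y)$ maximize it.

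Player Two can draw $V$ from $\nu$ and play $V\chi_{\sigma_1}\xi_{c(V,y)}$. By (3.4.1), (1.1.1) and Parseval, this earns
$$\frac12+\frac14\Big(\mathbf E\max_cr_{V,y}(c)-\frac1{2k}\Big)+O(k^{-3}).$$
By (3.2.1), no deviation earns more than $1/2+5\delta$.

Define $r'_{U,y}(d)$ in the same way from the columns, averaging over $V$. Player One can similarly play $\chi_{\sigma_2}\eta_{d(U,y)}U$. We conclude that
$$\mathbf E\max r_{V,y}\le\frac1{2k}+O(k^{-3}),\qquad\mathbf E\max r'_{U,y}\le\frac1{3k}+O(k^{-3}).\tag{3.4.3}$$
Both distributions are therefore at mean $\ell^1$-distance $O(k^{-2})$ from uniform. In particular $r_{V,y}(I_a)\approx1/2$ and $r'_{U,y}(J_j)\approx1/3$.

*Step 3: The matrices nearly have rank one.* If $\sum a_c\xi_c$ is unimodular, then $\operatorname{Re}(a_c\overline{a_{c'}})=0$ for $c\ne c'$, so at most two of the $a_c$ are nonzero. A nonzero row of $m$ gives a nonzero value of $\sum_dm_{cd}\eta_d$ for at least half of all $\eta$. Hence a flat matrix has at most four nonzero rows, and likewise at most four nonzero columns.

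Trim each matrix by zeroing its rows and columns of length less than $k^{-1/4}$. This changes its bilinear form uniformly by $O(k^{-1/4})$. Given $V$ and $y$, row $c$ survives with probability at most $k^{1/2}r_{V,y}(c)$, and similarly for columns. By (3.4.3), with probability $1-O(k^{-1/2})$ both of the following hold:

- The surviving rows of $m_{UV},m_{UV'}$ are disjoint from those of $m_{U'V},m_{U'V'}$.
- The surviving columns of $m_{UV},m_{U'V}$ are disjoint from those of $m_{UV'},m_{U'V'}$.

On this event, when we average the product of the four trimmed forms over the signs, only one pairing of indices contributes. Thus
$$\mathbf E_{\xi,\eta}\,M_{UV}\overline{M_{U'V}}M_{U'V'}\overline{M_{UV'}}\approx\operatorname{tr}\big(m_{UV}m_{U'V}^*m_{U'V'}m_{UV'}^*\big).$$
But $(UV)(U'V)^*(U'V')(UV')^*=1$, so by (3.4.1) the left side has mean tending to 1. The trace is bounded in modulus by $|m_{UV'}^*m_{UV}|$ and also by $|m_{UV}m_{U'V}^*|$, each of which is at most 1. Hence
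$$|m_{UV'}^*m_{UV}|\approx1,\qquad|m_{UV}m_{U'V}^*|\approx1.\tag{3.4.4}$$

The matrix $\varrho_U(y)=\mathbf E_Vm_{UV}m_{UV}^*$ is positive semidefinite with trace 1. The first relation in (3.4.4) says that $\operatorname{tr}\varrho_U(y)^2\approx1$, so its largest eigenvalue is $\approx1$. Let $u_U(y)$ be a corresponding unit eigenvector, and let $v_{UV}(y)$ be the row vector $u_U^*m_{UV}$. Using the second relation too, we get
$$m_{UV}\approx u_Uv_{UV},\qquad|v_{UV}v_{U'V}^*|\approx1.\tag{3.4.5}$$
Step 2 now gives, for the blocks of these vectors,
$$\mathbf E|u_U^a|^2\to\tfrac12,\qquad\mathbf E_V|v_{UV}^j|^2\approx\tfrac13.\tag{3.4.6}$$

*Step 4: Two reference operators.* By (3.4.5) and (3.4.6),
$$\mathbf E_V\,m_{UV}^{aj}(m_{UV}^{aj})^*\approx\tfrac13u_U^a(u_U^a)^*.$$
By (3.4.2), this matrix is nearly unchanged when $y$ is translated by a random element of $\ker P_{aj}$. The lines $\ker P_{a0}$ and $\ker P_{a1}$ span $F^2$, so
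$$u_U^a(y)u_U^a(y)^*\approx u_U^a(y')u_U^a(y')^*.$$
Any two vectors satisfy $\min_{|\phi|=1}|u-\phi u'|^2\le\sqrt2\,|uu^*-u'u'^*|$. Therefore $u_U^a(y)\approx\phi\,u_U^a(y')$, with a unimodular scalar $\phi$ depending on $a,U,y,y'$.

By (3.4.6), for large $k$ the event $|u_U^a(y')|\ge1/2$ has probability at least $1/4$. Conditioning on it preserves all our approximations. Make independent draws for $a=0$ and $a=1$, condition in this way, and fix values with no more than average total error.

We obtain strategies $U^{(0)},U^{(1)}$, vectors $e_a$ with $|e_a|\ge1/2$, and unimodular functions $\phi_a$ such that
$$u^a_{U^{(a)}}(y)\approx\phi_a(y)e_a.$$
The relations $UV\approx M_{UV}$, (3.4.2), (3.4.5) and the second half of (3.4.6) continue to hold for these two strategies, with $V$ and $y$ still random.

For $U=U^{(a)}$ we have $UV\approx M_{UV}\approx(\sum u_c\xi_c)(\sum v_d\eta_d)$. Given $V$ and $y$, the two factors are independent and have mean square at most 1. Their product is nearly unimodular, so the first factor is $\approx$ a unimodular function $\Lambda_a$, which does not depend on $V$. Put
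$$U_a=\phi_a\overline{\Lambda_a}\,U^{(a)},\qquad w_{aV}(y)=\phi_a(y)\,v_{U^{(a)}V}(y).$$
Then $U_a$ is unitary, $|w_{aV}|\le1$, and
$$U_aV\approx\sum_d(w_{aV}(y))_d\,\eta_d.\tag{3.4.7}$$

Moreover $m_{U^{(a)}V}^{aj}\approx e_aw_{aV}^j$. Multiply by $e_a^*/|e_a|^2$ and use (3.4.2). This shows that
$$w_{aV}^j(y)\approx f_{aV}^j(P_{aj}y),$$
where $f_{aV}^j$ is the conditional mean of $w_{aV}^j$ given $P_{aj}y$.

By (3.4.5), $w_{0V}\approx R_Vw_{1V}$ for some unimodular function $R_V(y)$. Then (3.4.7) gives $U_0U_1^{-1}\approx R_V$. The left side does not involve $V$, so we may replace every $R_V$ by a single function $R$. We have proved
$$f_{0V}^j(P_{0j}y)\approx R(y)\,f_{1V}^j(P_{1j}y),\qquad\mathbf E|f_{0V}^j|^2\to\tfrac13.\tag{3.4.8}$$

*Step 5: The chirp.* Fix $j$, and write $y=s+t$ with independent $s=P_{0j}y$ and $t=P_{1j}y$. Temporarily fix a $V$ for which the error in (3.4.8) is $o(1)$ and $\mathbf E_y|f_{0V}^j|^2\ge1/4$. Abbreviate the relation to $f_0(s)\approx R(s+t)f_1(t)$.

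Since $|f_0(s)|\approx|f_1(t)|$, independence makes both lengths $\approx$ a constant $\lambda\ge1/2$. Let $t'$ be an independent copy of $t$. Then $R(s+t)f_1(t)\approx R(s+t')f_1(t')$, so
$$R(s+t)\approx R(s+t')\,\lambda^{-2}\langle f_1(t),f_1(t')\rangle .$$
Fixing a suitable $t'$ shows that $R$ is nearly a product of unimodular functions of $s$ and of $t$.

This holds for every $j$. By Theorem 2.2, $R$ is nearly a unimodular constant $\vartheta$ times a chirp $H$ of scalar slope.

Let $V$ be random again. By (2.1.1) and (3.4.8),
$$f_{0V}^j(s)\overline{H(s)}\approx\vartheta H(t)f_{1V}^j(t).$$
Given $V$, the two sides are independent. Hence the left side is $\approx$ its mean over $s$, which we take as the block $\zeta^j(V)$. Thus $w_{0V}^j\approx\zeta^j(V)H(P_{0j}y)$, and $|\zeta(V)|\le1$ by Jensen's inequality. The theorem follows from (3.4.7) and (3.4.8) on taking $k$ large. ∎

**Theorem 3.5.** *There are absolute constants $k$ and $\delta>0$ such that, if $T$ is noisy, $\mathbf G_T^Q$ has no $\delta$-good pair.*

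**Proof.** Take $k$ and $\delta$ from Theorem 3.4, with $\gamma$ a sufficiently small absolute constant. We may assume $\delta\le10^{-7}$. Suppose a $\delta$-good pair exists. By (3.2.1), no deviation earns more than $1/2+5\delta$.

Let Player One deviate to
$$\chi_{\sigma_i}\,f(y)\,\overline{H(P_{00}y)}\,U_0,$$
with $f$ unimodular. By Theorem 3.4 and (1.1.1), the outcome is as follows, up to $O(\sqrt\gamma)$ in total variation. Challenge $i$ occurs, and each type $j$ has probability $1/3$. Given $j$, the distribution of $z$ is given by the squared Fourier coefficients of
$$f(y)\,H(P_{0j}y)\,\overline{H(P_{00}y)}.\tag{3.5.1}$$
Every element of $F$ is a square, so write the slope of $H$ as $\kappa^2$.

Case I: $\kappa=0$. Then $H(y)=\psi(b\cdot y)$ for some $b$. With $f=1$, type $j$ yields $z=B_jb$. One of challenges 3 and 4 therefore has mean score $2/3$, and the deviation earns $1/2+1/60-O(\sqrt\gamma)$.

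Case II: $\kappa\ne0$. Then $H(y)=g(\kappa y)\psi(\kappa^2y_0\cdot y)$ for some $y_0$. Since $P_{0j}$ is a symmetric projection, $H(P_{0j}y)$ is a constant multiple of $g(\kappa P_{0j}(y+y_0))$.

Choose a unimodular $f'$ with $Q_\kappa(f')\ge1+10^{-4}$, and put $f(y)=f'(y+y_0)$. Then (3.5.1) is a unimodular constant times a translate of $f'h_j^\kappa$. Translation does not change the moduli of Fourier coefficients, so challenge 5 has mean score $Q_\kappa(f')/3$. The deviation earns at least $1/2+8\cdot10^{-6}-O(\sqrt\gamma)$.

For small enough $\gamma$, both cases give a contradiction. ∎

Fix these values of $k$ and $\delta$, and let $\Pi$ be a public protocol of cost at most $b$, where $b\ge1$. By Kuhn's theorem we may use behavior strategies. All messages are public, so every node begins a subgame of $\mathbf G_T^\Pi$.

Attach to each strategy pair in a subgame a vector $\varphi\in[0,1]^3$. Its entries $\varphi_1,\varphi_2$ are the players' best-response payoffs, and $\varphi_3=1-(p_1+p_2)/2$. For a node $v$ and $t\in\mathbf R^3$ put
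$$D_v(t)=\min\ \max_{i=1,2,3}(\varphi_i-t_i),$$
where the minimum is over strategy pairs in the subgame at $v$. Let $\Delta(T)$ be the mean, over the seed, of $D_{\rm root}(\frac12,\frac12,\frac12)$.

**Theorem 3.6.** *For each fixed $e\in(0,1)$, the function $\Delta$ is $(O(b^9),e)$-smooth. If $\Pi$ has one round, it is $(O(b^2),e)$-smooth. The implied constants depend only on $e$.*

**Proof.** Averaging preserves smoothness, so fix the seed. Let $\rho=e/(5b)$. I show by induction from the leaves that $D_v(t)$ is a smooth function of $T$, for every fixed $t$.

At a leaf, each $\varphi_i$ is affine in $T$ with gradient of $\ell^1$-norm at most 1. So $D_v(t)$ is a maximum of three $(0,0)$-smooth functions.

At a node of type a), suppose the players use mixtures $\mu,\nu$, and the child $(m,m')$ has vector $\varphi^{mm'}$. Then
$$\varphi_1=\max_m\sum_{m'}\nu(m')\varphi_1^{mm'},\qquad\varphi_2=\max_{m'}\sum_m\mu(m)\varphi_2^{mm'},$$
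$$\varphi_3=\sum_{m,m'}\mu(m)\nu(m')\varphi_3^{mm'}.$$
Each player has at most $2^b$ messages. By Hoeffding's inequality, $\mu$ and $\nu$ can be replaced by empirical distributions of $K=O(b/\rho^2)$ samples so that every row average and column average of every $\varphi_i^{mm'}$ moves by at most $\rho/2$. Each $\varphi_i$ then moves by at most $\rho$.

A *plan* consists of two empirical distributions $\mu,\nu$ of $K$ messages each, together with a vector $t^{mm'}$ for each $(m,m')\in\operatorname{supp}\mu\times\operatorname{supp}\nu$. The entries of these vectors must be multiples of $\rho$ lying within 2 of $\min_it_i$, and must satisfy
$$\sum_{m'}\nu(m')t_1^{mm'}\le t_1\quad(m\in\operatorname{supp}\mu),\qquad\sum_m\mu(m)t_2^{mm'}\le t_2\quad(m'\in\operatorname{supp}\nu),$$
$$\sum_{m,m'}\mu(m)\nu(m')t_3^{mm'}\le t_3 .$$
The set of plans does not depend on $T$. The *value* of a plan is the largest of the following numbers:

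(i) $D_{mm'}(t^{mm'})$, for $m\in\operatorname{supp}\mu$ and $m'\in\operatorname{supp}\nu$;

(ii) $\sum_{m'}\nu(m')D_{mm'}(0,1,1)-t_1$, for $m\notin\operatorname{supp}\mu$;

(iii) $\sum_m\mu(m)D_{mm'}(1,0,1)-t_2$, for $m'\notin\operatorname{supp}\nu$.

Note that $D(0,1,1)=\min\varphi_1$ and $D(1,0,1)=\min\varphi_2$.

Claim: The least value of a plan lies between $D_v(t)$ and $D_v(t)+2\rho$.

The children used in (i), (ii) and (iii) form disjoint sets. So, given a plan, we can play $\mu,\nu$ at $v$ and use the relevant minimizing pair at each of those children. Every $\varphi_i-t_i$ is then at most the value of the plan. This gives the lower bound.

Conversely, take a pair attaining $d=D_v(t)$, and replace its mixtures at $v$ by empirical ones as above. Define $t_i^{mm'}$ by rounding $\varphi_i^{mm'}-d-\rho$ down to a multiple of $\rho$. These entries lie in the permitted range because $0\le d+\min_it_i\le1$. The required inequalities hold, and the value is at most $d+2\rho$. This proves the claim.

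At a node of type b) the same argument applies. A plan there is a pair of grid vectors, in the same range, whose weighted average is at most $t$ in each coordinate. Only terms of kind (i) appear.

There are at most $2^{Kb}(5/\rho)^{3K^2}$ plans, a number whose logarithm is $O(b^6\log2b)$. Each value is a maximum of at most $K^2+2^{b+1}$ terms. Apply Lemma 2.6a) to these maxima and then to the minimum over plans. A choice $\lambda=O(b^7\log2b)$ makes each application add at most $\rho$ to the error.

Each level of the tree thus adds $4\lambda$ to $h$ and $4\rho$ to the error, and the leaves contribute $2\lambda$ and $\rho$. The depth is at most $b$. So the total error is at most $e$, and $h=O(b\lambda)=O(b^9)$.

With one round, take $\rho=e/3$, so that $K=O(b)$. The children are leaves, so no vectors $t^{mm'}$ are needed. Up to $\rho$, $D_{\rm root}$ is a minimum over at most $2^{Kb}$ pairs $(\mu,\nu)$ of a maximum of at most $2^{b+1}+1$ affine functions. Now $\lambda=O(b^2)$ suffices. ∎

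**Proof of Theorem 3.1.** Put $\varepsilon=\delta/100$, and suppose $\Pi$ $\varepsilon$-reproduces the EWL protocol.

Fix a seed and a strategy pair. Let $s\ge0$ be its shortfall and let $r_i=\varphi_i-p_i\ge0$ be the players' regrets. Put
$$d=\max(\varphi_1-\tfrac12,\ \varphi_2-\tfrac12,\ s),$$
so that $D_{\rm root}(\frac12,\frac12,\frac12)$ is the least possible $d$. By (3.2.1),
$$d\le r_1+r_2+4s,\qquad s\le d,\qquad r_i\le5d.\tag{3.6.1}$$
The regrets and shortfall of the whole game are the averages of these quantities over the seed. Note also that $0\le\Delta\le1$.

If $T$ is quiet, Theorem 3.3 and Definition 1.3 give an $\varepsilon$-good pair in $\mathbf G_T^\Pi$. By (3.6.1), $\Delta(T)\le6\varepsilon$.

For any $T$, (3.6.1) gives a $5\Delta(T)$-good pair in $\mathbf G_T^\Pi$, and hence a $(5\Delta(T)+\varepsilon)$-good pair in $\mathbf G_T^Q$. If $T$ is noisy, Theorem 3.5 forces $5\Delta(T)+\varepsilon>100\varepsilon$, so $\Delta(T)>19\varepsilon$.

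By Theorem 2.4, for large $q$,
$$\mathbf E\Delta(\sin(W'/10))-\mathbf E\Delta(\sin(W/10))\ge12\varepsilon .$$
Apply Theorem 3.6 with $e=\varepsilon$, and then Lemma 2.6b). We get $b^9=\Omega(\sqrt N)$, and $b^2=\Omega(\sqrt N)$ for one round. Since $k$ is an absolute constant, $N=\Omega(2^q)$. ∎

**Corollary 3.7.** *Let $\varepsilon,c$ and $q$ be as in Theorem 3.1. Consider any finite classical two-player procedure for selecting a cell, with rules independent of the payoffs and with private messages allowed. If it $\varepsilon$-reproduces the EWL protocol, it has at least $2^{c\,2^{q/4}}$ pairs of pure strategies.*

**Proof.** Its normal form is a one-round protocol in which each player names a pure strategy. ∎

## 4. Remarks on the Hypotheses.

**4.1. Both directions of Definition 1.3 are needed.** A player who applies a uniformly random $X^xZ^z$ makes all cells equally likely, whatever the opponent does. As in [L1, Theorem 4.1], each player can thus secure the average payoff. When both play this way they are in equilibrium. A referee who ignores the players and draws a uniform cell therefore creates no false equilibrium payoffs, and he does so at no cost.

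It is also cheap to lose none of the true ones. Every feasible payoff pair is a mixture of three cells. Let each player name three cells and rounded weights. The referee carries out the lottery if they agree, and draws a uniform cell otherwise. This supports every quantum equilibrium payoff, within $\varepsilon$, using $O(q+\log(1/\varepsilon))$ bits. The exponential cost comes from supporting the quantum payoffs while also excluding the others.

**4.2. What the proof uses.** The protocol need only behave correctly on the games $\mathbf G_T$, and its designer may know everything about them except $T$. For quiet $T$ it must admit an $\varepsilon$-good pair, and for noisy $T$ it must admit no $95\varepsilon$-good pair. The EWL protocol meets this specification with $q$ qubits per player, and its equilibrium in the quiet case is exact.

The exclusion of *approximate* classical equilibria is essential to the sampling argument. I claim nothing about protocols for which only exact equilibria are required to match. The constant $\varepsilon$ is independent of $q$, but I have not computed it.

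**4.3. What remains open.** Theorem 3.1 and Proposition 1.4 place the cost of public protocols at $2^{\Theta(q)}$ without determining the constant in the exponent.

Shared randomness, the classical counterpart of handing the players identical pennies, is free in Definition 1.2. A referee who can send the players different, private signals is covered only by Corollary 3.7. With such signals a short conversation can have doubly exponentially many pure strategies, and I do not know whether polynomially many bits then suffice.
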